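# The Augmentation-Buffer Tradeoff for Loop-Free Network Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Software-defined networks can be updated faster if links may be oversubscribed along the way. Henzinger, Paz, Pourdamghani and Schmid (SOSR 2022) argue that this is tolerable when the oversubscription is small and short, because buffers absorb it. They show that a factor of two always suffices, but do not analyze the duration. This paper determines the worst-case buffer in their model, where flows are unsplittable, packets are untagged, and forwarding loops are forbidden even where no traffic reaches them.

Suppose that rounds have unit length and capacities are multiplied by $\alpha\in[1,2)$. We prove that the worst-case buffer on $n$-node networks is $(2-\alpha)(n/2\pm O(1))$ times the link capacity. Three flows can force every schedule to keep some link at twice its capacity for $n/2-O(1)$ consecutive rounds, and a new polynomial-time algorithm matches the resulting buffer bound. Beating this bound by a constant factor is NP-hard, even if all flows are small and a schedule without any oversubscription exists. On some feasible instances, it also raises the number of rounds from at most $n$ to $\Omega(n^2)$.

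## 1 Introduction

Modern networks change their routes often, in response to failures, maintenance and shifting demand. Switches apply such changes asynchronously, so a controller issues them in rounds, and every intermediate state should be free of loops and congestion [4]. Schedules with both properties can be long, hard to find, or nonexistent [1, 2].

Henzinger et al. [7] proposed to relax congestion freedom. They proved that every schedule respects doubled capacities, and that deciding feasibility for factors slightly below two is NP-hard. In their simulations, a little extra capacity, or *augmentation*, shortens schedules considerably. Their practical justification is that buffers can absorb an overload that is bounded in both magnitude and time.

This paper is motivated by the second of these two conditions. The theorems of [7] concern only the peak load, whereas a queue grows with the excess load accumulated over time. Since loop-free schedules with at most $n$ rounds always exist, the factor-two bound gives a buffer of at most $(2-\alpha)n$ times the capacity. How far can this be improved?

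One might hope for a constant. The hard instances of [7] can be updated with a single oversubscribed round, because each flow's old and new paths visit their common nodes in the same order. Loop freedom can force $\Omega(n)$ rounds [9], but this alone does not force a long overload. The slow updates may happen away from the traffic, and the scheduler can stagger the flows or move the overload from link to link.

### 1.1 Our Contributions

We show that, in the model of [7], the simple bound can be improved by a factor of two and no more. Let $\ell\le n$ bound the number of nodes shared by the old and the updated path of a flow, and let $\alpha\in[1,2)$. Buffers are measured in units of link capacity times one round.

- **An optimal algorithm (Theorem 1).** Every instance has a loop-free schedule with at most $\ell$ rounds and buffer at most $(2-\alpha)\lceil \ell/2\rceil$, computable in polynomial time. The algorithms Greedy and Delay of [7] can need asymptotically twice as much.
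- **A matching example (Theorem 2).** With three unit flows and $n=\ell+O(1)$, every loop-free schedule keeps some unit link at load $2$ for $\lfloor \ell/2\rfloor$ consecutive rounds. For even $\ell$, the worst-case buffer is thus exactly $(2-\alpha)\ell/2$.
- **A threshold for speed (Theorem 3).** Fix $\epsilon\in(0,1/2)$ and let $3\le k\le\epsilon n/21$. Some instances with $k$ flows can be updated without oversubscription, yet take $\Omega(kn)$ rounds with buffer $(2-\alpha)(1/2-\epsilon)n$. Such a buffer saves only a constant factor in rounds on these instances.
- **Tight hardness (Theorem 4).** It is NP-hard to distinguish instances that need no oversubscription from instances that force $2-\epsilon$ times the capacity onto some link for $(1/2-\epsilon)n$ consecutive rounds. This holds even if every demand is at most an $\epsilon$ fraction of every capacity.

Theorem 4 extends the multiplicative hardness result of [7] from a single moment to the asymptotically longest possible duration. It uses a theorem of Guruswami and Lee [6]. The other proofs are elementary.

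### 1.2 Organization

We define the model in §2. In §3 we present the upper bound, the lower bounds and the hardness result, and §4 gives the algorithm behind the upper bound. Related work is discussed in §5, and §6 concludes. The hardness reduction appears in Appendix A.

## 2 Modelling Updates and Buffers

A network is a directed graph with $n$ nodes and link capacities $c_e>0$.

**Definition 1 (Flow pairs).** An instance has $k$ flow pairs. Pair $i$ has a demand $d_i>0$ and two simple paths from its source $s_i$ to its terminal $t_i$: the *old* path $F_i^o$ and the *updated* path $F_i^u$. The old flows together respect all capacities, and so do the updated flows.

A node is *shared* for pair $i$ if it lies on both paths. Throughout, $\ell\ge4$ is an upper bound on the number of shared nodes of a pair, including its source and terminal. We write $x^+=\max\{x,0\}$.

### 2.1 Loop Freedom

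Updating node $v$ for pair $i$ deactivates its outgoing edge on $F_i^o$, if any, and activates its outgoing edge on $F_i^u$, if any. A *schedule* assigns one round to each such update. A *state of round $r$* results from applying all updates of earlier rounds and an arbitrary subset of the updates of round $r$.

A schedule is *loop-free* if, in every state, the active edges of each pair contain no cycle and lead from the source to the terminal. We call this path the *route* of the flow. As in [7], a cycle is forbidden whether or not the source reaches it.

### 2.2 Congestion and Backlog

A link is charged only for traffic that reaches it, as in [1] and in the flow constraints of the integer program of [7]. Flow $i$ *uses* $e$ in round $r$ if $e$ is on its route in some state of that round. The *load* $\lambda_e(r)$ is the total demand of the flows using $e$ in round $r$. Different pairs are updated independently, so some state attains this load. A loop-free schedule is *valid* if $\lambda_e(r)\le c_e$ for all $e$ and $r$.

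To account for time, we let each round last one unit and feed the load into a queue that drains at the augmented capacity. As in [7], a flow offers its full demand to every link of its route.

**Definition 2 ($\alpha$-buffer).** For $\alpha\ge1$, the *backlog* of $e$ is initially zero and evolves by
$$Q_e(r)=\bigl(Q_e(r-1)+\lambda_e(r)-\alpha c_e\bigr)^+ .$$
The *$\alpha$-buffer* of a schedule is $\max_{e,r}Q_e(r)/c_e$.

We use only two properties of this definition. First, the backlog never exceeds the *total excess* $\sum_r(\lambda_e(r)-\alpha c_e)^+$. Second, a load of at least $\gamma c_e$ in $D$ consecutive rounds forces an $\alpha$-buffer of at least $(\gamma-\alpha)D$.

## 3 Theoretical Analysis

We first bound the total excess from above. We then construct instances on which every schedule has a long, uninterrupted overload, and finally turn to computational complexity.

### 3.1 Upper Bounds

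**Theorem 1.** *For every instance, one can compute in polynomial time a loop-free schedule with at most $\ell$ rounds such that, for every link $e$ and every $\alpha\in[1,2]$,*
$$\sum_r\bigl(\lambda_e(r)-\alpha c_e\bigr)^+\le(2-\alpha)\lceil \ell/2\rceil\,c_e .$$
*Moreover, the load of $e$ exceeds $\frac32c_e$ in at most $\lceil \ell/2\rceil$ rounds.*

The idea is to keep each flow off each of its old edges for about half of the update. Set
$$\mu=\lceil \ell/2\rceil,\qquad W_1=\{1,\dots,\mu\},\qquad W_2=\{1\}\cup\{\mu,\dots,\ell-2\}.$$
Both sets have at most $\mu$ elements. The following lemma is proved in §4.

**Lemma 1.** *For each flow pair, one can compute in polynomial time a loop-free schedule with rounds $0,\dots,\ell-1$ such that:*

1. *The route is $F^o$ throughout round $0$, and $F^u$ throughout round $\ell-1$.*
2. *For every edge of $F^o\setminus F^u$, the set of rounds in $\{1,\dots,\ell-2\}$ in which it is used is contained in $W_1$ or contained in $W_2$.*

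*Proof of Theorem 1.* Run the schedules of Lemma 1 simultaneously, and fix a link $e$. Its load is at most $c_e$ in rounds $0$ and $\ell-1$.

Let $O$ be the set of flows $i$ with $e\in F_i^o\setminus F_i^u$. Their total demand is at most $c_e$. Partition $O$ into $O_1$ and $O_2$ so that, among rounds $1,\dots,\ell-2$, the flows of $O_j$ use $e$ only in $W_j$. Let $x_r$ be the demand of the flows of $O$ that use $e$ in round $r$. Then
$$0\le x_r\le c_e\qquad\text{and}\qquad\sum_{r=1}^{\ell-2}x_r\le\mu c_e .$$
Every other flow that uses $e$ has $e$ on its updated path, so $\lambda_e(r)\le c_e+x_r$. Hence
$$\lambda_e(r)-\alpha c_e\le x_r-(\alpha-1)c_e\le(2-\alpha)x_r .$$
Taking positive parts and summing proves the first claim.

For the second claim, choose $j\in\{1,2\}$ such that $O_j$ has demand at most $c_e/2$. The load can then exceed $\frac32c_e$ only in the rounds of $W_{3-j}$. ∎

### 3.2 Lower Bounds

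Write $h=\lfloor \ell/2\rfloor$. Our first lower bound applies to schedules of any length.

**Theorem 2.** *For all $\ell\ge4$ and $k\ge3$, there is an instance with $k$ unit-demand pairs, $\ell$ shared nodes per pair and at most $\ell+21k$ nodes that has the following property. In every loop-free schedule, there are at least $k(k-2)/4$ links of capacity $1$, each of which has load $2$ for $h$ consecutive rounds.*

For $k=3$ there is at least one such link. Combining this with Theorem 1 gives the tradeoff.

**Corollary 1.** *Let $\alpha\in[1,2)$. Over instances with at most $\ell$ shared nodes per pair, the worst-case optimal $\alpha$-buffer lies between $(2-\alpha)\lfloor\ell/2\rfloor$ and $(2-\alpha)\lceil\ell/2\rceil$. Over instances with $n\ge67$ nodes, it lies between $(2-\alpha)(n/2-32)$ and $(2-\alpha)\lceil n/2\rceil$.*

For the second statement, take $\ell=n$ in Theorem 1 and $\ell=n-63$ in Theorem 2, adding isolated nodes if needed.

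The next theorem shows that the same threshold governs speed on instances that do have a valid schedule.

**Theorem 3.** *For all $\ell\ge4$ and $k\ge3$, there is an instance with $k$ unit-demand pairs, $\ell$ shared nodes per pair and at most $\ell+21k$ nodes that has a valid schedule and the following property. For all $\alpha\in[1,2)$ and $0\le D<h$, every loop-free schedule with $\alpha$-buffer at most $(2-\alpha)D$ has at least $(k/2-1)(h-D)$ rounds.*

To see the threshold, fix $\epsilon\in(0,1/2)$ and let $3\le k\le\epsilon n/21$. With $\ell=n-21k$ and $D=(1/2-\epsilon)n$, we have $h-D\ge(\epsilon n-1)/2$. So $\Omega(kn)$ rounds are necessary, which is $\Omega(n^2)$ for the largest $k$. The order of magnitude is tight, since a valid schedule without empty rounds has at most $k(n-1)$ rounds. With buffer $(2-\alpha)\lceil n/2\rceil$, on the other hand, Theorem 1 needs at most $n$ rounds.

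**The reversal gadget.** Our constructions use the familiar device of reversing a path [9]. Let $L=\ell-2$. The network has a *spine* $v_1,\dots,v_L$ with edges in both directions, a source $s_i$ for each pair, and a common terminal $t$. Pair $i$ has demand $1$ and the paths
$$F_i^o:\quad s_i\xrightarrow{\ \mathrm{OldIn}_i\ }v_1\to v_2\to\dots\to v_L\xrightarrow{\ \mathrm{OldOut}_i\ }t,$$
$$F_i^u:\quad s_i\xrightarrow{\ \mathrm{NewIn}_i\ }v_L\to v_{L-1}\to\dots\to v_1\xrightarrow{\ \mathrm{NewOut}_i\ }t.$$

Each of the four labelled *segments* traverses a prescribed, possibly empty, list of special links called *gates*. The tails and the heads of the gates form two disjoint sets of additional nodes. *Connector* edges join consecutive gates of a segment and attach the segment to its two endpoints. A connector never starts at the tail of a gate, so no connector is a gate. Connectors and spine edges have capacity at least $k$ and are never overloaded.

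We will always make the gates of any one pair pairwise node-disjoint. Both paths are then simple, and their shared nodes are exactly $s_i,v_1,\dots,v_L,t$.

Fix a loop-free schedule, and let $\sigma_i$ be the round in which $s_i$ is updated.

**Lemma 2.** *Flow $i$ uses all of $\mathrm{OldIn}_i$ in every round $r\le\sigma_i$, and all of $\mathrm{NewIn}_i$ in every round $r\ge\sigma_i$. In addition, at least one of the following holds.*

- *Type 1: it uses all of $\mathrm{NewOut}_i$ in each of the rounds $\sigma_i-h+1,\dots,\sigma_i$.*
- *Type 2: it uses all of $\mathrm{OldOut}_i$ in each of the rounds $\sigma_i,\dots,\sigma_i+h-1$.*

*Proof.* A route that enters a segment traverses all of it, because inner nodes have only one possible outgoing edge and the route reaches $t$. Every round $r\le\sigma_i$ has a state in which $s_i$ is not updated, and every round $r\ge\sigma_i$ has a state in which it is. This proves the first statement.

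Let $\tau_j$ be the round in which $v_j$ is updated for pair $i$. If $\tau_{j+1}\le\tau_j$, some state has $v_{j+1}$ updated and $v_j$ not updated, and these two nodes form a cycle. Thus $\tau_1<\dots<\tau_L$, and $\tau_L-\tau_1\ge\ell-3$.

If $\tau_1\le r\le\sigma_i$, some state of round $r$ has $v_1$ updated and $s_i$ not updated. Its route is $\mathrm{OldIn}_i$ followed by $\mathrm{NewOut}_i$. If $\sigma_i\le r\le\tau_L$, some state of round $r$ has $s_i$ updated and $v_L$ not updated. Its route is $\mathrm{NewIn}_i$ followed by $\mathrm{OldOut}_i$. Finally,
$$(\sigma_i-\tau_1+1)+(\tau_L-\sigma_i+1)\ge\ell-1,$$
so one of the two summands is at least $\lceil(\ell-1)/2\rceil=h$. ∎

We assign each flow one type that it satisfies.

**The conflict gadget.** A *conflict* is an ordered pair $(i,j)$ of distinct flows. It is realized by two gates of capacity $1$:

- gate $g_1(i,j)$ lies on $\mathrm{OldIn}_i$ and on $\mathrm{NewOut}_j$;
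- gate $g_2(i,j)$ lies on $\mathrm{OldOut}_i$ and on $\mathrm{NewIn}_j$.

Each gate is on one old path and one updated path, so the initial and final flows respect all capacities.

**Lemma 3.** *Let $(i,j)$ be a conflict whose two flows have the same type $x$. Then $g_x(i,j)$ has load $2$ in at least $h-(\sigma_j-\sigma_i)^+$ consecutive rounds.*

*Proof.* Apply Lemma 2. If $x=1$, both flows use the gate in rounds $\sigma_j-h+1,\dots,\min\{\sigma_i,\sigma_j\}$. If $x=2$, both use it in rounds $\max\{\sigma_i,\sigma_j\},\dots,\sigma_i+h-1$. ∎

Except possibly in the first and last of these rounds, both flows cross the gate in *every* state. The overload therefore does not depend on an adversarial order of updates within a round.

**Putting everything together.** Any set of conflicts among flows $1,\dots,k$ can be realized with $20k$ gate nodes. Create four pools, one for each choice of $x\in\{1,2\}$ and of the relation $i<j$ or $i>j$. Each pool has tails $p_1,\dots,p_{2k}$ and heads $p'_1,\dots,p'_{3k}$. Gate $g_x(i,j)$ is the edge $(p_{i+j},p'_{i+2j})$ in its pool. The map $(i,j)\mapsto(i+j,i+2j)$ is injective, so distinct gates are distinct links.

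We check that the gates of a flow $y$ are node-disjoint. Consider a pool for $i<j$. The gates of the conflicts $(y,j)$ have distinct tail indices above $2y$ and distinct head indices above $3y$. The gates of the conflicts $(i,y)$ have distinct tail indices below $2y$ and distinct head indices below $3y$. In a pool for $i>j$, "above" and "below" are exchanged. The network has at most $L+k+1+20k\le\ell+21k$ nodes.

*Proof of Theorem 2.* Make every ordered pair of distinct flows a conflict. If $a$ flows have type 1, the number of unordered pairs of equal type is
$$\binom a2+\binom{k-a}2\ge\frac{k(k-2)}4 .$$
Name the flows of such a pair $i$ and $j$ so that $\sigma_j\le\sigma_i$. By Lemma 3, a gate of the conflict $(i,j)$ has load $2$ for $h$ consecutive rounds. Different pairs give different gates. ∎

*Proof of Theorem 3.* Use the conflicts $(i,j)$ with $i<j$. Updating the flows one after another in the order $1,\dots,k$, each by Lemma 1, is valid: flow $i$ has finished before flow $j$ starts.

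Now consider a loop-free schedule with $\alpha$-buffer at most $(2-\alpha)D$. No gate has load $2$ for more than $D$ consecutive rounds. For flows $i<j$ of equal type, Lemma 3 and $D<h$ therefore give $\sigma_j-\sigma_i\ge h-D$. At least $k/2$ flows have the same type, and summing over consecutive ones among them proves the bound. ∎

### 3.3 Hardness Results

The algorithm of Theorem 1 ignores demands and capacities. It is natural to expect a better guarantee from an algorithm that examines them, at least on instances that need no buffer. Unless P = NP, there is no constant-factor gain.

**Theorem 4.** *For every constant $\epsilon\in(0,1/2)$, it is NP-hard to distinguish between the following two cases for an $n$-node instance.*

- *Yes: there is a valid schedule with $O(n/\epsilon)$ rounds.*
- *No: in every loop-free schedule, some link $e$ has load at least $(2-\epsilon)c_e$ for at least $(1/2-\epsilon)n$ consecutive rounds.*

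*This holds even if all demands equal $1$ and all capacities are at least $1/\epsilon$.*

In the No case, every $\alpha$-buffer is at least $(2-\alpha-\epsilon)(1/2-\epsilon)n$. For fixed $\alpha<2$ and $\delta>0$, it is thus NP-hard to find a schedule with $\alpha$-buffer at most $(1-\delta)(2-\alpha)n/2$, even when a valid schedule is promised.

The reduction gives each vertex of a hypergraph a reversal gadget, and replaces conflicts between flows by conflicts between hyperedges. The details are in Appendix A.

## 4 Algorithms

This section proves Lemma 1 and compares the resulting algorithm with those of [7].

### 4.1 An Algorithm with Optimal Worst-Case Buffer

We start from the standard schedule that updates nodes from the terminal backwards [10]. On top of it, we update a few nodes ahead of time. They divert the traffic onto one path for the first half of the update, and onto another path for the second half.

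Fix a pair, and number its shared nodes $1,\dots,m$ along the old path, where $m\le\ell$. The shared nodes cut both paths into *arcs*. Each node $v<m$ has an *old arc* to $v+1$ and a *new arc* to the next shared node $\nu(v)$ of the updated path. If these are the same edge, we still treat them as two parallel arcs. Following [9], node $v$ is *forward* if $\nu(v)>v$.

For a set $K$ of forward nodes, let $P(K)$ be the path from $1$ to $m$ that takes new arcs at the nodes of $K$ and old arcs elsewhere. Node numbers increase along it.

**Lemma 4.** *One can find in polynomial time sets $K_1\subseteq K_2$ of forward nodes, with $1\in K_2$, such that $P(K_1)$ and $P(K_2)$ have no old arc in common.*

*Proof.* A forward node $v$ *covers* the old arcs leaving $v,\dots,\nu(v)-1$. The updated path runs from $1$ to $m$, so every old arc is covered. Choose an inclusion-minimal set $a_1<\dots<a_z$ of forward nodes that covers all old arcs, and let $b_j=\nu(a_j)$.

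By minimality, no interval $[a_j,b_j)$ contains another, so $b_1<\dots<b_z$. Coverage gives $a_1=1$ and $a_{j+1}\le b_j$. Also $b_j<a_{j+2}$, since otherwise $a_{j+1}$ would be redundant.

Call $a_j$ a *leader* if $j=1$ or $a_j=b_{j-1}$. Let $K_2=\{a_1,\dots,a_z\}$, and let $K_1$ consist of the non-leaders. Give every leader color 2, and every non-leader $a_j$ the color in $\{1,2\}$ opposite to that of $a_{j-1}$.

Intervals of the same color are disjoint. For nonconsecutive indices this follows from $b_j<a_{j+2}$, and consecutive indices have the same color only if $a_{j+1}=b_j$. For each color $x$, there is hence an increasing path $P_x$ from $1$ to $m$ that takes exactly the new arcs of color $x$ and otherwise takes old arcs. Each old arc is covered by a node of some color $x$, and $P_x$ skips it. So $P_1$ and $P_2$ have no old arc in common.

It remains to show that $P_x=P(K_x)$. All nodes of color $x$ belong to $K_x$. Any other node $a_j\in K_x$ is a non-leader: for $x=1$ by the definition of $K_1$, and for $x=2$ because it has color 1. Thus $a_{j-1}$ has color $x$ and $a_{j-1}<a_j<b_{j-1}$, so $P_x$ jumps over $a_j$. Hence $P_x$ takes the new arc at precisely those of its nodes that lie in $K_x$. ∎

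**Algorithm Toggle.** Let $\operatorname{rank}(v)$ be the number of new arcs from $v$ to the terminal along the updated path.

1. In round $0$, update the nodes that lie only on the updated path.
2. Update each shared node $v<m$ in round
$$\begin{cases}1&\text{if }v\in K_1,\\ \min\{\operatorname{rank}(v),\mu\}&\text{if }v\in K_2\setminus K_1,\\ \operatorname{rank}(v)&\text{otherwise.}\end{cases}$$
3. In round $\ell-1$, update the nodes that lie only on the old path.

Step 2 fits into rounds $1,\dots,\ell-2$. Indeed, every shared node other than the source has rank at most $\ell-2$, the source lies in $K_2$, and $\mu\le\ell-2$.

*Proof of Lemma 1.* In round $0$ no shared node is updated, so the route is $F^o$. The edges activated in that round lie on paths that no shared node enters, and so create no cycle. Symmetrically, round $\ell-1$ has no cycle and its route is $F^u$.

Consider a state of a round $r\in\{1,\dots,\ell-2\}$. Call the shared nodes of rank less than $r$ *settled*. From a settled node, the active edges follow the updated path to the terminal, so no cycle contains a settled node. The new arc of the node of rank $r$, if there is such a node, ends at a settled node and is therefore on no cycle either. Every other active arc leaving an unsettled node is an old arc or the new arc of a node in $K_2$. All these arcs increase the node number, so there is no cycle. Every nonterminal node of the pair has exactly one active outgoing edge, so the route reaches the terminal.

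Now suppose that $1<r<\mu$. A node of rank greater than $r$ is updated exactly when it lies in $K_1$. The node of rank $r$ either follows the same rule or forwards to a settled node. The route therefore follows $P(K_1)$ for some initial part, and uses only new arcs afterwards. In particular, all its old arcs lie on $P(K_1)$. For $r>\mu$, the same argument shows that all its old arcs lie on $P(K_2)$.

By Lemma 4, each old arc is missing from $P(K_2)$ or from $P(K_1)$. In the first case it is used only in $W_1$, and in the second only in $W_2$. An edge of $F^o\setminus F^u$ is used only when the old arc containing it is used, which completes the proof. ∎

### 4.2 Comparison with Greedy and Delay

In each round, Greedy [7] scans the remaining new edges from the terminal backwards. It takes each edge that closes no cycle with the edges active during that round. Delay postpones whole flows as long as this lowers the required augmentation.

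Run Greedy on the instance of Theorem 2 with $k=3$. For every pair, it updates $s_i$ together with $v_1$, because no cycle can pass through the source. It then updates one spine node per round. Each flow thus uses its segments $\mathrm{NewIn}$ and $\mathrm{OldOut}$ for the same $\ell-2$ rounds, and every gate $g_2(i,j)$ has load $2$ throughout them.

Delay leaves this schedule unchanged, since every schedule has peak gate load exactly $2$. Both algorithms therefore need an $\alpha$-buffer of at least $(2-\alpha)(\ell-2)$, asymptotically twice the guarantee of Toggle.

## 5 Additional Related Work

Foerster, Schmid and Vissicchio [4] survey consistent network updates. Reitblatt et al. [11] use packet tags to switch a whole flow in one step, which confines oversubscription to one round. Mahajan and Wattenhofer [10] study updates without tags, including the order from the terminal backwards on which Toggle builds.

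Ludwig, Marcinkowski and Schmid [9] show that the strong loop freedom used here can require $\Omega(n)$ rounds. They also show that $O(\log n)$ rounds suffice if loops away from the route are allowed. Under that relaxed notion, a buffer of $O(\log n)$ suffices, so our lower bounds depend on the strong notion adopted in [7]. The reversed path and the use of forward edges as shortcuts both appear in [9]. Splitting a minimal interval cover into two disjoint families, as in Lemma 4, is a folklore argument. More recently, Foerster [3] proved that two-round loop-free scheduling is NP-complete for routing trees.

Amiri et al. prove that congestion-free updating is NP-hard for two flows in general graphs [2], and for six flows when each pair is acyclic [1]. The variable gadget of [2] has the shape of our reversal gadget with a spine of two nodes. These results, like those of [7], ask whether a capacity is exceeded at some moment. Hong et al. [8] use spare capacity to migrate splittable flows, and Zheng et al. [12] minimize the peak transient congestion. Foerster, Vanbever and Wattenhofer [5] study buffers that fill because of link latencies, a mechanism absent from our model.

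We are not aware of an earlier lower bound on the unavoidable duration of oversubscription in the round-based model that grows with the network size.

## 6 Conclusion

For unsplittable flows under strong loop freedom, oversubscription cannot always be made short. The worst-case buffer is $(2-\alpha)(n/2\pm O(1))$, and an algorithm that treats each flow separately attains it. A constant-factor improvement is impossible in general. On feasible instances it is NP-hard to obtain, and it can multiply the number of rounds by $\Omega(n)$.

For $\alpha\in[3/2,2)$, Theorems 1 and 2 also determine, to within one round, the worst-case number of rounds in which a link must exceed $\alpha c_e$. For $\alpha\in[1,3/2)$, they determine the buffer but only place this number between $\lfloor\ell/2\rfloor$ and $\ell-2$. Closing this gap remains open.

## References

[1] S. A. Amiri, S. Dudycz, M. Parham, S. Schmid, S. Wiederrecht. On polynomial-time congestion-free software-defined network updates. *IFIP Networking*, 2019. See also arXiv:1805.06315.

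[2] S. A. Amiri, S. Dudycz, S. Schmid, S. Wiederrecht. Congestion-free rerouting of flows on DAGs. *ICALP*, 2018. arXiv:1611.09296.

[3] K.-T. Foerster. Two rounds are already hard for loop-free updates of routing trees. arXiv:2611.29695, 2026.

[4] K.-T. Foerster, S. Schmid, S. Vissicchio. Survey of consistent software-defined network updates. *IEEE Communications Surveys & Tutorials*, 2019.

[5] K.-T. Foerster, L. Vanbever, R. Wattenhofer. Latency and consistent flow migration: Relax for lossless updates. *IFIP Networking*, 2019.

[6] V. Guruswami, E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *SODA*, 2015; *Combinatorica*, 2018. ECCC TR14-043.

[7] M. Henzinger, A. Paz, A. Pourdamghani, S. Schmid. The augmentation-speed tradeoff for consistent network updates. *SOSR*, 2022. arXiv:2211.03716.

[8] C.-Y. Hong, S. Kandula, R. Mahajan, M. Zhang, V. Gill, M. Nanduri, R. Wattenhofer. Achieving high utilization with software-driven WAN. *SIGCOMM*, 2013.

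[9] A. Ludwig, J. Marcinkowski, S. Schmid. Scheduling loop-free network updates: It's good to relax! *PODC*, 2015.

[10] R. Mahajan, R. Wattenhofer. On consistent updates in software defined networks. *HotNets*, 2013.

[11] M. Reitblatt, N. Foster, J. Rexford, C. Schlesinger, D. Walker. Abstractions for network update. *SIGCOMM*, 2012.

[12] J. Zheng, H. Xu, G. Chen, H. Dai. Minimizing transient congestion during network update in data centers. *ICNP*, 2015.

## A Omitted Proofs

We prove Theorem 4 by a reduction from the following problem.

**Theorem 5 (Guruswami and Lee [6]).** *Fix integers $p,q\ge2$ and a constant $\eta>0$. Given a $pq$-uniform hypergraph $(U,\mathcal E)$, it is NP-hard to distinguish between the following cases.*

- *Yes: the vertices can be colored with $q$ colors so that every color occurs at least $p-1$ times in every hyperedge.*
- *No: every set of at least $\eta|U|$ vertices contains a hyperedge.*

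**The reduction.** Set $p=q=\lceil4/\epsilon\rceil$ and $\eta=1/(8q)$, so that hyperedges have $q^2$ vertices. We may assume that $\mathcal E$ is nonempty, and hence $k=|U|\ge q^2\ge64$.

Create a unit-demand pair for each vertex of $U$, using the reversal gadget of §3.2. For each ordered pair $(X,Y)$ of disjoint hyperedges, create three gates and place them as follows.

| Gate | Segment of each $i\in X$ | Segment of each $j\in Y$ |
|---|---|---|
| $g_1(X,Y)$ | $\mathrm{OldIn}_i$ | $\mathrm{NewOut}_j$ |
| $g_2(X,Y)$ | $\mathrm{OldOut}_i$ | $\mathrm{NewIn}_j$ |
| $g_3(X,Y)$ | $\mathrm{OldIn}_i$ | $\mathrm{NewIn}_j$ |

Every gate has its own two endpoints. Since $X$ and $Y$ are disjoint, a gate occurs at most once among the segments of any pair, so the gates of a pair are node-disjoint.

Gates have capacity $C=q^2+2q\ge1/\epsilon$, and all other links have capacity $\max\{k,C\}$. A gate has load $q^2$ both before and after the update, so Definition 1 is satisfied.

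Let $N\le k+1+6|\mathcal E|^2$ be the number of nodes outside the spine, and choose $\ell=2qN$. The instance has polynomial size, $h=\ell/2$, and
$$\ell\le n\le\ell+N=\Bigl(1+\frac1{2q}\Bigr)\ell .$$

*Proof of Theorem 4.* Suppose first that the hypergraph has a coloring as in the Yes case. Update the color classes one after another, in the order $1,\dots,q$, using Lemma 1 for all flows of the current class. This takes $q\ell=O(n/\epsilon)$ rounds.

While class $z$ is being updated, a gate of $(X,Y)$ can carry only the flows of $X$ with color at least $z$ and the flows of $Y$ with color at most $z$. Every color occurs at least $q-1$ times in each hyperedge, so the load is at most
$$\bigl(q^2-(z-1)(q-1)\bigr)+\bigl(q^2-(q-z)(q-1)\bigr)=q^2+2q-1<C .$$
The schedule is therefore valid.

Now suppose that every set of at least $k/(8q)$ vertices contains a hyperedge, and fix any loop-free schedule. We show that some gate carries all its $2q^2$ flows for at least $(1-1/q)h$ consecutive rounds.

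Sort the flows by $\sigma_i$, and split the sorted list into three consecutive parts $U_1,U_2,U_3$, each of size at least $k/4$. Choose hyperedges $Y\subseteq U_1$ and $X\subseteq U_3$, and let
$$r_1=\max_{i\in U_1}\sigma_i,\qquad r_3=\min_{i\in U_3}\sigma_i .$$
By Lemma 2, every flow of $Y$ uses its segment $\mathrm{NewIn}$ in all rounds from $r_1$ on. Likewise, every flow of $X$ uses its segment $\mathrm{OldIn}$ in all rounds up to $r_3$. If $r_3-r_1\ge h$, then $g_3(X,Y)$ has load $2q^2$ in rounds $r_1,\dots,r_3$, as required.

Otherwise, the values $\sigma_i$ for $i\in U_2$ lie in the interval $[r_1,r_3]$, which has length less than $h$. Cover it with $q$ intervals of length $h/q$, and group the flows of $U_2$ by interval and by their type in Lemma 2. One of these $2q$ groups has at least $k/(8q)$ flows, and so contains a hyperedge $Z$. This hyperedge is disjoint from $X$ and $Y$. Let $a$ and $b$ be the smallest and the largest $\sigma_i$ over $i\in Z$. Then
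$$r_1\le a\le b\le r_3\qquad\text{and}\qquad b-a\le h/q .$$

- If the flows of $Z$ have type 1, all of them use their segments $\mathrm{NewOut}$ in rounds $b-h+1,\dots,a$. These rounds are at most $r_3$, so $g_1(X,Z)$ has load $2q^2$ in each of them.
- If they have type 2, all of them use their segments $\mathrm{OldOut}$ in rounds $b,\dots,a+h-1$. These rounds are at least $r_1$, so $g_2(Z,Y)$ has load $2q^2$ in each of them.

In both cases the number of rounds is $h-(b-a)\ge(1-1/q)h$.

It remains to check the parameters. The relative load on the gate is
$$\frac{2q^2}{C}=2-\frac4{q+2}\ge2-\epsilon ,$$
and the duration is at least
$$\Bigl(1-\frac1q\Bigr)\frac\ell2\ \ge\ \Bigl(1-\frac1q\Bigr)\Bigl(1-\frac1{2q}\Bigr)\frac n2\ \ge\ \Bigl(\frac12-\epsilon\Bigr)n .\qquad∎$$
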